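# Anchored Median Flats and Complex Hyperplanes: The Price of Passing Through Demand Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real normed space, an anchored median hyperplane can be chosen to pass through as many demand points as it has degrees of freedom. We show that this property does not extend, even up to a constant factor, to complex hyperplanes or to real flats of large codimension.

Suppose that a flat with $r$ degrees of freedom is forced through $t\le r$ suitably chosen demand points, and let $R=(r+1)/(r+1-t)$. For complex hyperplanes and every norm, the minimum sum of weighted distances grows in the worst case by a factor between $(R/4)^{0.135}$ and $\sqrt R$. For real flats of codimension $c$ and every norm, the worst-case factor is at least $(1-\varepsilon)\sqrt R$, provided that $c$ and $r+1-t$ are at least $C(\varepsilon)R\ln 2R$. For the Euclidean norm it never exceeds $\sqrt R$, so it is determined asymptotically in this range.

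## 1. Introduction

An *anchored median hyperplane* minimizes the sum of weighted distances to a set $\mathcal Q\subseteq\mathbb R^n$ of demand points among all hyperplanes containing a set $\mathcal P$ of anchors. Schöbel [S] proved the following incidence theorem for every norm. If the maximum number of affinely independent anchors is $k$, then some optimal hyperplane contains $n-k$ affinely independent demand points. The case without anchors is older, see [KM], [MS], and [PC]. The theorem reduces a nonconvex problem to a finite enumeration. This paper asks how much that enumeration loses when the facility is not a real hyperplane.

Special cases have been studied in several fields. In *location theory*, the simplest one compares the Fermat–Weber point with the best demand point. In the Euclidean plane the worst ratio lies between $4/\pi$ and $\sqrt2$ by [FM], and the upper bound was improved in [DTX]. A point of the plane is both a real flat of codimension two and a complex hyperplane, so exact incidence fails in both settings. This leaves open whether it holds up to a constant factor.

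In *subspace approximation*, one compares an optimal $r$-dimensional subspace with the best one spanned by $r$ data points. For sums of squared Euclidean distances the worst ratio is exactly $r+1$ [DRVW]. The optimal subspace in the extremal example is a real hyperplane, so by the incidence theorem that example gives nothing for sums of distances. For such sums the upper bound $r+1$ is known for the Euclidean norm [DV] and for the rectangular norm [CGK⁺], [DWZ⁺]. A lower bound $r^{1/2-o(1)}$ for the rectangular norm was proved in [SWZ]. Its extension to entrywise $\ell_p$ errors in [MW] has exponent $1/p-1/2$, which vanishes in the Euclidean case. We are not aware of a published unbounded lower bound for sums of Euclidean distances, or for complex hyperplanes under any norm.

In this paper two families of examples are constructed, each valid for every norm and every feasible set of anchors. The first shows that the best complex hyperplane through $n-k$ demand points can be worse than the optimum by a power of $n-k$. It is explicit and uses $3(n-k)+1$ points. The second is random and concerns real flats that must contain $t$ demand points. When the codimension and the remaining number of degrees of freedom are large enough, it matches our Euclidean upper bound, including the leading constant.

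## 2. The Price of Incidence

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, let $\gamma$ be a norm on $\mathbb K^n$, and let $d$ be its distance. Norms, flats, dimensions, and affine independence are understood over $\mathbb K$. Fix a finite set $\mathcal P$ whose maximum number of affinely independent points is $k\ge0$, and fix a codimension $c\ge1$. A flat is *feasible* if it has dimension $n-c$ and contains $\mathcal P$. We assume that

$$r=n-c+1-k\ge1,$$

and call $r$ the number of *degrees of freedom*. It is the number of further points needed to determine a feasible flat. For hyperplanes, $r=n-k$.

For a finite set $\mathcal Q$ with weights $w_q>0$, let

$$f(F)=\sum_{q\in\mathcal Q}w_q\,d(q,F).$$

We exclude the trivial case in which a feasible flat contains all of $\mathcal Q$. By compactness, $f$ then attains a positive minimum $f^*$ over the feasible flats. For $1\le t\le r$, let $f_t^*$ be the minimum over the feasible flats containing at least $t$ points of $\mathcal Q$. The *price of incidence* is

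$$\rho(t)=\sup_{\mathcal Q,\,w}\ \frac{f_t^*}{f^*}.$$

It is nondecreasing in $t$. By [S, Theorem 1], $\rho(t)=1$ if $\mathbb K=\mathbb R$ and $c=1$. Our bounds are expressed in terms of

$$R=\frac{r+1}{r+1-t}.$$

The upper bound produces affinely independent points, and the lower bounds hold for any $t$ points. All three theorems therefore remain true if affine independence is required in the definition of $f_t^*$.

We describe flats as graphs over a fixed feasible flat $F_0$. Choose a complement $N$ of its direction space and identify $N$ with $\mathbb K^c$. The affine functions on $F_0$ that vanish on $\mathcal P$ form a space of dimension $r$. A basis of this space defines a map $\phi\colon F_0\to\mathbb K^r$, and every $B\in\mathbb K^{c\times r}$ gives a feasible flat

$$F_B=\{p+B\phi(p): p\in F_0\}.$$

For $e\in N$, let $\nu_B(e)$ be the distance from $e$ to the direction space of $F_B$. Then $\nu_B$ is a norm on $N$, we have $\nu_B\le\gamma$, and

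$$d(p+e,F_B)=\nu_B\bigl(e-B\phi(p)\bigr)\qquad\text{for all } p\in F_0,\ e\in N. \tag{1}$$

The direction space of $F_B$ is the image of that of $F_0$ under a linear map which fixes $N$ pointwise and tends to the identity as $B\to0$. Hence $\nu_B/\nu_0\to1$ uniformly on $N\setminus\{0\}$.

This leads to a regression problem. Its data are a norm $\nu$ on $\mathbb K^c$ and finitely many triples $(a_x,e_x,w_x)$, where the $a_x$ span $\mathbb K^r$, $e_x\in\mathbb K^c$, and $w_x>0$. Its objective is

$$\Phi(B)=\sum_x w_x\,\nu(e_x-Ba_x).$$

We say that $B$ *interpolates* $x$ if $Ba_x=e_x$. The first lemma turns regression examples into location examples.

**Lemma 1.** *Let $\nu=\nu_0$, let all $a_x$ be nonzero, and let $\Phi(0)>0$. If $\Phi(B)\ge\lambda\Phi(0)$ for every $B$ that interpolates at least $t$ indices, then $\rho(t)\ge\lambda$.*

*Proof.* We may assume $\lambda>1$. If $k\ge1$, then $\phi$ is onto. If $k=0$, its image is an affine hyperplane missing the origin. In that case choose the basis so that the image contains a multiple of every $a_x$. Multiplying $(a_x,e_x)$ by $\tau\ne0$ and dividing $w_x$ by $|\tau|$ changes neither $\Phi$ nor interpolation. In both cases we may therefore assume that $a_x=\phi(p_x)$ with $p_x\in F_0$. Since the $a_x$ span $\mathbb K^r$, the points $p_x$ together with $\mathcal P$ affinely span $F_0$.

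For $\eta>0$, let $\mathcal Q$ consist of the points $p_x+\eta e_x$ with weights $w_x$, adding the weights of coinciding points. Then $f(F_0)=\eta\Phi(0)$. Fix $0<\lambda'<\lambda$. Suppose that, along a sequence $\eta\to0$, there are feasible flats $F^\eta$ through $t$ points of $\mathcal Q$ with $f(F^\eta)\le\lambda'f(F_0)$.

Then $d(p_x,F^\eta)\to0$ for every $x$, so $F^\eta$ contains points converging to an affine basis of $F_0$. Thus, for small $\eta$, we have $F^\eta=F_{\eta B}$, where $B$ depends on $\eta$ and $\eta B\to0$. The matrix $B$ interpolates at least $t$ indices, and (1) gives

$$f(F^\eta)=(1+o(1))\,\eta\,\Phi(B)\ge(1+o(1))\,\lambda f(F_0),$$

a contradiction.

For small $\eta$ we therefore have $f_t^*>\lambda'f(F_0)>0$. Since $\mathcal Q$ has at least $r\ge t$ points, it is not the trivial case. Hence $\rho(t)\ge\lambda'$. □

## 3. An Upper Bound

The next lemma combines Weiszfeld's reweighting [We] with a stepwise form of the least squares bound of [DRVW]. We write $|\cdot|$ for the Euclidean norm and $a^*$ for the conjugate transpose of $a$.

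**Lemma 2.** *Let $\nu=|\cdot|$. Then there is a matrix $B$ with $\Phi(B)\le\sqrt R\,\Phi(0)$ that interpolates $t$ indices whose vectors $a_x$ are linearly independent.*

*Proof.* First let $t=1$. Indices with $a_x=0$ contribute a nonnegative constant to $\Phi$ and may be discarded. After subtracting an optimal fit from the $e_x$, we may assume that $B=0$ minimizes $\Phi$. If some $e_x$ is now zero, we are done.

Otherwise put $\mu_x=w_x/|e_x|$. The function $\Phi$ is differentiable at its minimum $0$, which gives $\sum_x\mu_xe_xa_x^*=0$. Change coordinates in $\mathbb K^r$ so that $\sum_x\mu_xa_xa_x^*=I$. Since

$$\sum_x\mu_x|a_x|^2=r\qquad\text{and}\qquad\sum_x\mu_x|e_x|^2=\Phi(0),$$

some index $y$ satisfies $|e_y|^2/|a_y|^2\le\Phi(0)/r$. The matrix $B=e_ya_y^*/|a_y|^2$ interpolates $y$. By the Cauchy–Schwarz inequality,

$$\Phi(B)^2\le\Phi(0)\sum_x\mu_x|e_x-Ba_x|^2
=\Phi(0)\left(\Phi(0)+\frac{|e_y|^2}{|a_y|^2}\right)\le\frac{r+1}{r}\,\Phi(0)^2.$$

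For general $t$, replace each $e_x$ by $e_x-Ba_x$ and each $a_x$ by its image in $\mathbb K^r/\mathbb Ka_y$, and repeat. Interpolated indices remain interpolated, and the chosen vectors are linearly independent. The product of the squared factors is $\prod_{i=0}^{t-1}(r+1-i)/(r-i)=R$. □

**Theorem 1.** *If $\gamma$ is the Euclidean norm, or if $c=1$, then $\rho(t)\le\sqrt R$.*

*Proof.* Let $F_0$ be optimal. In the Euclidean case, let $N$ be orthogonal to $F_0$. If $c=1$, let $N$ be spanned by a unit vector at distance one from the direction space of $F_0$. In both cases $N$ can be identified with $\mathbb K^c$ so that $\gamma=|\cdot|$ on $N$. Every demand point then has the form $q=p_q+e_q$ with $p_q\in F_0$, $e_q\in N$, and $d(q,F_0)=|e_q|$.

The vectors $a_q=\phi(p_q)$ span $\mathbb K^r$. Otherwise $\mathcal P$ and all $p_q$ would lie in a proper subflat of $F_0$. A feasible flat containing this subflat and a demand point outside $F_0$ would be strictly better than $F_0$.

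Take $B$ from Lemma 2. Then $F_B$ contains $t$ affinely independent demand points, and (1) gives $f(F_B)\le\Phi(B)\le\sqrt R\,f^*$. □

## 4. Complex Hyperplanes

Let $\Omega=\{1,i,-1,-i\}$. The mean distance to the points of $\Omega$ is $1$ from the origin and $(1+\sqrt2)/2$ from a point of $\Omega$. We make this loss occur at every level of a tree. Put

$$\alpha=\log_4\frac{1+\sqrt2}{2}=0.1357\ldots$$

The nodes of the tree are words $u$ over $\Omega$, and $|u|$ denotes the length of $u$. We consider complex functions $Y$ on words that satisfy

$$Y(u\omega)=Y(u)-b_u\bar\omega\qquad\text{for all }\omega\in\Omega, \tag{2}$$

for some numbers $b_u$. These are discrete versions of the analytic martingales used in the study of complex convexity, see [DGT]. Call $u$ *free* if $Y(u)\ne0$ and $b_u/Y(u)\notin\Omega$.

**Lemma 3.** *Suppose that (2) holds for all words $u$ of length less than $L$, and that at most $s$ of these words are free. Then*

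$$4^{-L}\sum_{|x|=L}|Y(x)|\ \ge\ \left(\frac{4^L}{3s+1}\right)^{\alpha}|Y(\emptyset)|.$$

*Proof.* We use induction on $L$. The cases $L=0$ and $Y(\emptyset)=0$ are immediate, so let $L\ge1$ and normalize $Y(\emptyset)=1$. Write $b=b_\emptyset$ and $X_\omega=|Y(\omega)|=|\omega-b|$. Let $s_\omega$ be the number of free words beginning with $\omega$, and put $y_\omega=3s_\omega+1$. Denote the mean over $\Omega$ by $\mathbb E$. By the induction hypothesis for the four subtrees, it suffices to show that

$$\mathbb E\,[Xy^{-\alpha}]\ge\left(\frac{4}{3s+1}\right)^\alpha. \tag{3}$$

If the empty word is not free, then $b\in\Omega$ and $\mathbb EX=4^\alpha$. Since $y_\omega\le3s+1$, inequality (3) follows.

If the empty word is free, then $\sum_\omega s_\omega\le s-1$, so $\mathbb Ey\le(3s+1)/4$. The triangle inequality gives

$$|1-b|+|1+b|\ge2\sqrt{1+(\operatorname{Im}b)^2},\qquad
|i-b|+|i+b|\ge2\sqrt{1+(\operatorname{Re}b)^2}.$$

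By the inequality of arithmetic and geometric means, $\mathbb EX\ge(1+|b|^2)^{1/4}=(\mathbb EX^2)^{1/4}$. Hölder's inequality gives $\mathbb EX\le(\mathbb EX^{2/3})^{3/4}(\mathbb EX^2)^{1/4}$, and hence $\mathbb EX^{2/3}\ge1$. Since $\theta=1/(1+\alpha)$ exceeds $2/3$, also $\mathbb EX^\theta\ge1$. Using Hölder's inequality again, with $\alpha\theta=1-\theta$, we obtain

$$1\le\mathbb EX^\theta\le\bigl(\mathbb E\,[Xy^{-\alpha}]\bigr)^{\theta}(\mathbb Ey)^{1-\theta}.$$

Thus $\mathbb E\,[Xy^{-\alpha}]\ge(\mathbb Ey)^{-\alpha}$, which proves (3). □

We now realize the tree by clusters in the plane, so that each free word uses up one zero of a polynomial.

**Lemma 4.** *Let $1\le t\le r$. There are a set $Z$ of $3r+1$ complex numbers, weights $w_z>0$, and a monic polynomial $g_0$ of degree $r$ with $\sum_{z\in Z}w_z|g_0(z)|=1$, such that*

$$\sum_{z\in Z}w_z|g(z)|>(R/4)^\alpha$$

*for every monic polynomial $g$ of degree $r$ that vanishes at $t$ or more points of $Z$.*

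*Proof.* Choose $L$ with $4^L\le3r+1<4^{L+1}$. Let $U$ be a set of $r$ words consisting of all words of length less than $L$ and, if necessary, some of length $L$. The *leaves* are the words $u\omega\notin U$ with $u\in U$ and $\omega\in\Omega$. There are $3r+1$ of them. For a small $\varepsilon>0$ and a word $u$, put

$$z_u=\sum_{j=1}^{|u|}u_j\varepsilon^{j-1}.$$

For distinct words $u,v$ and $\varepsilon\to0$, we have

$$\frac{z_v-z_u}{\varepsilon^{|u|}}\longrightarrow
\begin{cases}\omega&\text{if $v$ begins with }u\omega,\\ \infty&\text{if $v$ does not begin with }u.\end{cases} \tag{4}$$

In particular, the points belonging to $U$ and to the leaves are distinct for small $\varepsilon$. Define

$$Z=\{z_x: x\text{ a leaf}\},\qquad g_0(z)=\prod_{u\in U}(z-z_u),\qquad w_{z_x}=\frac{4^{-|x|}}{|g_0(z_x)|}.$$

The required normalization holds because $\sum_x4^{-|x|}=1$.

Suppose that the assertion fails along a sequence $\varepsilon\to0$, and let $g$ be a violating polynomial for each of these $\varepsilon$. Write

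$$\psi(z)=\frac{g(z)}{g_0(z)}=1-\sum_{u\in U}\frac{\beta_u\varepsilon^{|u|}}{z-z_u},$$

so that $\sum_x4^{-|x|}|\psi(z_x)|\le(R/4)^\alpha$.

By (4), the matrix with entries $\varepsilon^{|u|}/(z_x-z_u)$ converges. Its limit has entry $\bar\omega$ if $x$ begins with $u\omega$, and entry $0$ if $x$ does not begin with $u$. The columns of the limit are nonzero. They are pairwise orthogonal for the weights $4^{-|x|}$, because the elements of $\Omega$ sum to zero. The limit thus has full column rank, and the coefficients $\beta_u$ are bounded. Pass to a subsequence along which $\beta_u\to b_u$ for all $u\in U$. Define $Y$ by (2) and $Y(\emptyset)=1$. Then $\psi(z_x)\to Y(x)$ for every leaf, so

$$\sum_{x\text{ a leaf}}4^{-|x|}|Y(x)|\le(R/4)^\alpha. \tag{5}$$

We claim that at most $r-t$ words of $U$ are free. Fix $u\in U$, substitute $z=z_u+\varepsilon^{|u|}\zeta$, and let $\zeta$ range over a compact subset of $\mathbb C\setminus\Omega$. The term $\beta_v\varepsilon^{|v|}/(z-z_v)$ behaves as follows, uniformly in $\zeta$.

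- If $v=u$, it equals $\beta_u/\zeta$.
- If $u$ begins with $v\omega$, it tends to $b_v\bar\omega$.
- If $v$ begins with $u\omega$, it equals $\beta_v\varepsilon^{|v|-|u|}/(\zeta-\omega+o(1))$ and tends to zero.
- Otherwise $u$ and $v$ first differ at a position $j\le\min\{|u|,|v|\}$. The term is $O(\varepsilon^{|v|-j+1})$ and tends to zero.

Consequently,

$$\zeta\psi(z)=\frac{\varepsilon^{-|u|}g(z)}{\prod_{v\in U\setminus\{u\}}(z-z_v)}\longrightarrow Y(u)\zeta-b_u$$

locally uniformly on $\mathbb C\setminus\Omega$. For small $\varepsilon$, the middle expression is holomorphic near any given compact subset of this domain.

If $u$ is free, Hurwitz's theorem yields a zero $z'_u$ of $g$ with

$$\frac{z'_u-z_u}{\varepsilon^{|u|}}\longrightarrow\frac{b_u}{Y(u)}\in\mathbb C\setminus\Omega.$$

By (4), $z'_u\notin Z$ for small $\varepsilon$. If $v\ne u$ is also free and $|v|\ge|u|$, then (4) shows that $(z'_v-z_u)/\varepsilon^{|u|}$ tends to an element of $\Omega$ or to infinity. Hence $z'_v\ne z'_u$. Since $g$ has at most $r-t$ zeros outside $Z$, the claim follows.

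For $u\in U$ of length $L$, equation (2) gives $|Y(u)|\le\frac14\sum_\omega|Y(u\omega)|$. Lemma 3 therefore implies

$$\sum_{x\text{ a leaf}}4^{-|x|}|Y(x)|
\ge\left(\frac{4^L}{3(r-t)+1}\right)^\alpha
>\left(\frac14\cdot\frac{3r+1}{3(r-t)+1}\right)^\alpha\ge(R/4)^\alpha,$$

contradicting (5). □

**Theorem 2.** *Let $\gamma$ be any norm on $\mathbb C^n$, let $c=1$, and let $1\le t\le r=n-k$. Then*

$$(R/4)^\alpha\le\rho(t)\le\sqrt R.$$

*The lower bound holds already for sets of $3r+1$ demand points.*

*Proof.* The upper bound is Theorem 1. For the lower bound, take the data of Lemma 4 and put

$$a_z=(1,z,\dots,z^{r-1})^T,\qquad e_z=g_0(z)\qquad\text{for } z\in Z.$$

For each $B$, the residuals $e_z-Ba_z$ are the values of a monic polynomial of degree $r$. The norm $\nu_0$ on $\mathbb C$ is a multiple of the modulus. Hence Lemma 1 applies with $\lambda=(R/4)^\alpha$. □

We note two points about the role of the complex numbers.

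- With the real alphabet $\{1,-1\}$, moving from the origin to a letter leaves the mean distance unchanged. The construction then gives no loss, in agreement with [S]. For a difference between real and complex data in the related problem of selecting well-conditioned submatrices, see [N].
- A complex hyperplane is a real flat of codimension two, but most such flats are not complex hyperplanes. Theorem 2 therefore gives no lower bound for real codimension two.

## 5. Real Flats of Higher Codimension

In this section $\mathbb K=\mathbb R$. Gaussian data were used for the rectangular norm in [SWZ]. Here they are analyzed through a determinant, which allows every norm to be treated and preserves the leading constant. The tools are the $\ell$-position of [FT], the empirical method of [Sc], and the moments of Wilks' statistic [Wi]. We also use Gaussian concentration [L]: a function of a standard Gaussian vector with Lipschitz constant $K$ deviates from its mean by more than $\delta$ with probability at most $2\exp(-\delta^2/(2K^2))$.

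**Lemma 5.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $\nu$ be any norm on $\mathbb R^c$, let $1\le t\le r$, and suppose that*

$$\min\{c,\ r+1-t\}\ge CR\ln2R.$$

*Then there are regression data with all $a_x\ne0$ and $\Phi(0)>0$ such that $\Phi(B)\ge(1-\varepsilon)\sqrt R\,\Phi(0)$ whenever $B$ interpolates at least $t$ indices.*

*Proof.* Choose $0<\delta<1/3$ so small that

$$(1-3\delta)(1+3\delta)^{-3/2}e^{-\delta/2}\ge1-\varepsilon.$$

A positive integer $C_0$ and a number $C_1\ge2$, both depending only on $\delta$, will be fixed below. Put $C=2C_1/\delta$ and

$$j=r+1-t,\qquad l=\lceil C_1R\ln2R\rceil,\qquad h=\lceil\delta j\rceil,\qquad m=C_0lr.$$

Then $l\le2C_1R\ln2R\le\delta\min\{c,j\}$. In particular, $l\le c$ and $l\le r$.

*Step 1: Choice of coordinates.* Take a surjective linear map $\sigma\colon\mathbb R^c\to\mathbb R^l$ and the quotient norm $\|y\|=\min\{\nu(e):\sigma e=y\}$. It suffices to construct data $(a_x,y_x,w_x)$ for this norm. Indeed, lift each $y_x$ to a vector $e_x$ with $\nu(e_x)=\|y_x\|$. The objective at $0$ is unchanged. The lifted objective at $B$ is at least the quotient objective at $\sigma B$, and $\sigma B$ interpolates every index that $B$ does.

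Let $\xi$ denote a standard Gaussian vector of the appropriate dimension. For a matrix $W$ with $l$ rows, put $G(W)=\mathbb E\|W\xi\|$. This is a norm on the matrices of any fixed size. It attains a minimum, say at $S_0$, on the closed set of $l\times l$ matrices with determinant $\pm1$. Replacing $\sigma$ by $S_0^{-1}\sigma$, we may assume that $S_0=I$. The distribution of $W\xi$ depends only on $WW^T$, so

$$G(W)\ge\det(WW^T)^{1/(2l)}\,G(I). \tag{6}$$

Let $z_x=(a_x,y_x)$, $x=1,\dots,m$, be independent standard Gaussian vectors in $\mathbb R^r\times\mathbb R^l$, each with weight $1/m$. Almost surely the $a_x$ are nonzero, any $r$ of them are linearly independent, and $\Phi(0)>0$.

*Step 2: The objective is bounded below by a determinant.* For $W\in\mathbb R^{l\times(r+l)}$, put $\widehat G(W)=\frac1m\sum_x\|Wz_x\|$. For a unit vector $z$, conditioning on $\langle\xi,z\rangle$ and applying Jensen's inequality gives $G(W)\ge\sqrt{2/\pi}\,\|Wz\|$. Thus, if $G(W)=1$, then $\widehat G(W)$ is a function of $(z_1,\dots,z_m)$ with mean $1$ and Lipschitz constant at most $\sqrt{\pi/(2m)}$.

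The unit sphere of $G$ has a $\delta$-net with at most $(3/\delta)^{2lr}$ elements. The probability that $|\widehat G-1|>\delta$ somewhere on the net is at most

$$2(3/\delta)^{2lr}\exp(-C_0lr\delta^2/\pi).$$

Fix $C_0$ so that this is at most $1/4$ for all $l,r\ge1$.

Outside this event, let $K$ be the maximum of the seminorm $\widehat G$ on the unit sphere of $G$. Then $K\le1+\delta+\delta K$, whence $K\le1+3\delta\le2$. Its minimum on the sphere is at least $1-\delta-\delta K\ge1-3\delta$. Apply these bounds to $W=(-B\ \ I)$ and to $W=(0\ \ I)$. By (6), with probability at least $3/4$,

$$\frac{\Phi(B)}{\Phi(0)}\ge\frac{1-3\delta}{1+3\delta}\,\det(I+BB^T)^{1/(2l)}\qquad\text{for all }B\in\mathbb R^{l\times r}. \tag{7}$$

*Step 3: Interpolation makes the determinant large.* For a set $J$ of $t$ indices, let $A$ and $Z$ be the matrices with rows $a_x^T$ and $z_x^T$, respectively, for $x\in J$. Define

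$$\Lambda_J=\frac{\det(AA^T)}{\det(ZZ^T)}.$$

If $B$ interpolates all indices in $J$, then $Z=(A\ \ AB^T)$. With the orthogonal projection $\Pi=A^T(AA^T)^{-1}A$, we get

$$\Lambda_J^{-1}=\det(I+B\Pi B^T)\le\det(I+BB^T). \tag{8}$$

The number $\Lambda_J$ depends only on the row space of $Z$. By rotational invariance, this row space is independent of $ZZ^T$. Hence

$$\mathbb E\Lambda_J^h=\frac{\mathbb E\det(AA^T)^h}{\mathbb E\det(ZZ^T)^h}.$$

By Gram–Schmidt orthogonalization, the Gram determinant of $t$ independent standard Gaussian vectors in $\mathbb R^D$ is a product of independent variables $\chi^2_D,\dots,\chi^2_{D-t+1}$. Using $\mathbb E(\chi^2_D)^h=\prod_{u=0}^{h-1}(D+2u)$, we find

$$\mathbb E\Lambda_J^h=\prod_{u=0}^{h-1}\prod_{i=0}^{t-1}\frac{r-i+2u}{r+l-i+2u}
=\prod_{u=0}^{h-1}\prod_{v=1}^{l}\frac{r-t+v+2u}{r+v+2u}
\le\left(\frac{1+3\delta}{R}\right)^{lh}.$$

In the last step each numerator is at most $j+l+2(h-1)\le(1+3\delta)j$, and each denominator is at least $r+1$.

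We have $2\binom mt\le2(em/r)^r\le(2eC_0l)^r$. By Markov's inequality and a union bound, with probability at least $1/2$ every $J$ satisfies

$$\Lambda_J^{1/l}\le\exp\left(\frac{r\ln(2eC_0l)}{lh}\right)\frac{1+3\delta}{R}. \tag{9}$$

Since $r/h\le R/\delta$ and $l\le2C_1(2R)^2$,

$$\frac{r\ln(2eC_0l)}{lh}\le\frac{\ln(4eC_0C_1)+2\ln2R}{\delta C_1\ln2R}.$$

Fix $C_1$ so large that the right-hand side is at most $\delta$ for all $R\ge1$.

With positive probability both (7) and (9) hold. For such data, (8) shows that every $B$ interpolating $t$ indices satisfies

$$\frac{\Phi(B)}{\Phi(0)}\ge\frac{1-3\delta}{1+3\delta}\left(\frac{e^{-\delta}R}{1+3\delta}\right)^{1/2}\ge(1-\varepsilon)\sqrt R.\qquad\square$$

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds for every $n$, every norm on $\mathbb R^n$, and every set of anchors. If $1\le t\le r$ and $\min\{c,\,r+1-t\}\ge CR\ln2R$, then*

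$$\rho(t)\ge(1-\varepsilon)\sqrt R.$$

*In particular, for the Euclidean norm, if $r\to\infty$, $c\to\infty$, and $t/r\to\tau<1$, then*

$$\rho(t)\longrightarrow\frac1{\sqrt{1-\tau}}.$$

*Proof.* Apply Lemma 5 to the norm $\nu_0$, and then apply Lemma 1. In the limit considered, $R\to1/(1-\tau)$, while $c$ and $r+1-t$ tend to infinity. The hypothesis therefore eventually holds for each $\varepsilon$. Theorem 1 gives the matching upper bound. □

## 6. Conclusion

The median algorithm of [S] examines the hyperplanes spanned by the anchors and $n-k$ demand points. The same enumeration makes sense for complex hyperplanes and for flats, but it is then only an approximation. The case $t=r$ of our results limits its quality.

**Corollary 1.** *For every norm on $\mathbb C^n$ and $k<n$, the worst-case ratio between the best anchored hyperplane through $n-k$ demand points and an anchored median hyperplane lies between $((n-k+1)/4)^\alpha$ and $\sqrt{n-k+1}$. For real flats and every norm,*

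$$\rho(r)\ge\kappa\,\min\left\{\left(\frac{c}{\ln2c}\right)^{1/2},\ \left(\frac{r}{\ln2r}\right)^{1/4}\right\},$$

*where $\kappa>0$ is an absolute constant.*

*Proof.* The first assertion is Theorem 2. For the second, take $C\ge2$ from Theorem 3 with $\varepsilon=1/2$, and put

$$y=C^{-1}\min\left\{c/\ln2c,\ \sqrt{r/\ln2r}\right\}.$$

If $y<4$, use $\rho(r)\ge1$. Otherwise choose $t$ with $r+1-t=\lceil(r+1)/y\rceil$, so that $y/2\le R\le y$. Since $y\le\min\{c,r\}$, we have $Cy\ln2y\le\min\{c,r/y\}$. Theorem 3 applies and gives $\rho(r)\ge\rho(t)\ge\sqrt{y/8}$. □

Some questions are not settled here. For complex hyperplanes our two exponents do not match. For real Euclidean flats, the asymptotically sharp range excludes $t=r$. Finally, our real lower bounds stay bounded when the codimension is fixed. We do not know whether the price of incidence is bounded, independently of $n$, for real flats of codimension two.
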